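# COORDINATION GOVERNS THE MEMORY OF SEVERAL RESOURCES BEFORE THE TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An early-exit computation can defer costs against several budgets at once. We ask whether the memory needed to summarize these costs before the task is known adds across resources, and whether each resource can summarize itself. Let $R$ be the horizon, $m$ the number of resources, and $L$ the one-resource memory order. We prove matching bounds under exact budget safety. An encoder that sees every resource needs $\Theta(mL)$ bits. Its message lists a few feasible plans, chosen by an election in which the resources vote. Separate deterministic encoders need $\Theta(mL\log 2m)$ bits. Neither shared randomness nor later spending feedback improves this order alone. Together they give exactly $\Theta(mL\log\min\{2m,L\})$, so at fixed reward rank and regret the penalty for separation stops growing at $\log\log R$. The joint code also determines, up to a constant in the exponent, how many capacity vectors are needed to approximate all the integer hulls of a packing matrix.

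## 1 INTRODUCTION

Anonymous (2027) studies computation in which a deep action makes earlier shallow actions more expensive. The resulting liability must be summarized before the reward is revealed. With one budget and fixed regret, rewards with interactions of size $d$ require $\Theta(d\log(1+R/d))$ bits. The code rounds the remaining capacity down and repairs an excluded plan by deleting one costly position.

The same depth choices may also be charged to several devices, or to both arithmetic and storage. Dividing the regret allowance among $m$ copies of the one-resource code gives a bound quadratic in $m$. Some interference between the copies is real. Suppose a plan activates six equally valuable positions, and each of twenty resources prices a different triple. After rounding, every resource demands one deletion from its triple. Any single demand costs one sixth of the reward, but meeting all twenty costs four sixths.

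An encoder that sees all twenty capacities can avoid this loss by naming the plan once. However, it does not know which plan the task will favor, and it cannot name them all. We show that a short list protects every feasible plan simultaneously. The list is an approximately stable committee, and its stability gives exactly the condition that Hall's theorem needs to produce disjoint repairs.

Encoders that each see one resource cannot coordinate such a list. We determine their penalty in three interfaces.

**Table 1: Worst-case total message length**, in the ranges of Theorems 1 and 2.

| Encoders | Randomness and feedback | Bits |
|---|---|---|
| Joint | Any combination | $\Theta(mL)$ |
| Separate | Both | $\Theta(mL\log\min\{2m,L\})$ |
| Separate | At most one | $\Theta(mL\log 2m)$ |

## 2 RELATED WORK

The nearest results differ in whether capacities vary and whether they must be respected exactly (Table 2). We know of no earlier treatment of several hidden budgets under this information timing.

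**Table 2: What nearby results represent.**

| Work | Capacities | Objective | Guarantee |
|---|---|---|---|
| Anonymous (2027) | One, hidden | Revealed later | Tight message order at fixed regret |
| Bienstock (2008); Pritchard (2011) | One known vector | Any linear objective | Approximate hull formulation |
| Bringmann et al. (2026), capacity discretization | Varying | Known | Comparison with tightened capacities |
| Eisenbrand and Rothvoss (2025) | Varying | Any linear objective | Exact hull description, with size depending on the coefficients |
| This paper | Several, hidden | Revealed later | Tight joint and separate orders, without slack |

From Anonymous (2027) we take the cost model, sparse thresholds with a tail allowance, paired past buckets, digit-valued prices and the early commitment test. Large-item filtering with deletion repair is due to Bienstock (2008). Pritchard (2011) applies it constraint by constraint, obtaining an objective-independent formulation of size $mn^{O(m^2/\epsilon)}$ for $n$ items. Our linear exponent concerns the number of capacity vectors, not formulation size. The reward classes come from Feige et al. (2015), and their deletion inequality from Ezra et al. (2019).

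The committee existence theorem is due to Jiang, Munagala and Wang (2020). Our contribution there is its use as a resource code. The randomized code builds on constraint sampling (Clarkson, 1995) and on counting short descriptions (Littlestone and Warmuth, 1986).

The lower bounds use augmented indexing (Miltersen et al., 1998), complementary knapsack constraints that enforce equality (Kulik and Shachnai, 2010), and the XOR identity for total variation (Sahai and Vadhan, 2003). Molinaro et al. (2013) find a logarithmic overhead when many communication problems must all be solved correctly. Our overhead has a different cause, since joint encoding removes it.

## 3 MODEL AND INFORMATION CONTRACT

A word $z$ assigns each position a depth in $\{1,2,3\}$. Write $\bar z_i=\max_{t\ge i}z_t$. Resource $j\in[m]$ has budget $B_j$ and charges

$$C_j(z)=\sum_i\bigl[\ell_{ji}\bar z_i+c_{ji}-Q_{ji}\mathbf 1\{z_i<\bar z_i\}\bigr],\tag{1}$$

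where $\ell_{ji}\ge Q_{ji}\ge0$ and $\ell_{ji}+c_{ji}\ge0$. A word is feasible if it meets every budget.

An instance consists of public prices and budgets and a finite family of histories, each followed by $R$ further positions. The histories share their suffix maxima and their spending in each resource, and each has a feasible completion. The hidden quantity for resource $j$ is $g_j(3)$, the cost of the history if the future reaches depth three.

**Rewards.** A future position is *activated* if it has depth three. A PH-$d$ function of the activated set $S$ has the form $\sum_{E\subseteq S,\,1\le|E|\le d}c_E$ with $c_E\ge0$. A task is an MPH-$d$ function $f$, meaning a finite maximum of PH-$d$ functions, with values in $[0,1]$.

**Handoff contract.** Messages are fixed before the task arrives. The actor receives the messages, the task and the set of viable first actions. With *feedback*, it also sees exact spending and the viable next actions after every step. Its word must be feasible almost surely. For every history and task, its expected reward must be within $\rho$ of the feasible optimum. Random coins are independent of the history and task. Computation is unrestricted.

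**Joint and separate encoders.** A *joint* encoder sees the history and sends $b$ bits. With *separate* encoding, encoder $j$ sees only $g_j(3)$ and sends $b_j$ bits, where $\sum_jb_j\le b$. Lengths may depend on shared coins but not on the history.

We take the worst case, over instances, of the least sufficient $b$:

- $b_{\rm joint}$: joint encoding, with randomness and feedback;
- $b_{\rm sep}$: separate encoding, with randomness and feedback;
- $b_{\rm det}$: separate deterministic encoders, with feedback and a possibly randomized actor;
- $b_{\rm open}$: separate randomized encoders, without feedback.

Throughout, $\log$ has base two, implied constants are absolute, and

$$k=\lceil d/\rho\rceil,\qquad L=k\log(1+R/k).$$

## 4 AN ADDITIVE LAW FOR JOINT ENCODING

**Theorem 1 (Joint memory law).** *For $R\ge8$, $1\le m\le R/4$, $d\ge1$ and $0<\rho\le1/100$,*

$$b_{\rm joint}=\Theta(mL).$$

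*The upper bound holds for every $m$ and uses neither randomness nor feedback.*

**Why the bounds match.** For the lower bound, one selector position per resource lets the task decide which budget binds. The first action can then be made to answer a query about any of $\Omega(mL)$ independent bits (Appendix D). For the upper bound, Section 6.1 gives every feasible plan $k$ disjoint repairs, each satisfying all rounded budgets. One of them loses at most a $d/k$ fraction of the reward.

**A consequence for integer programming.** For $A\in\mathbb R_{\ge0}^{m\times n}$, let $P_A(x)=\operatorname{conv}\{z\in\{0,1\}^n:Az\le x\}$. Call $\mathcal N\subseteq\mathbb R^m_{\ge0}$ an *$\epsilon$-net* if every $x\ge0$ has some $\hat x\in\mathcal N$ with

$$\hat x\le x,\qquad(1-\epsilon)P_A(x)\subseteq P_A(\hat x).$$

**Corollary 4.1 (Nets of integer hulls).** *For $0<\epsilon<1$, every such matrix has an $\epsilon$-net of size $(1+\epsilon n)^{O(m/\epsilon)}$. If $n\ge8$, $m\le n/4$ and $\epsilon\le1/100$, some matrix requires size $(1+\epsilon n)^{\Omega(m/\epsilon)}$.*

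The upper bound does not depend on the magnitude or precision of the entries.

## 5 MATCHING LAWS FOR SEPARATE ENCODING

**Theorem 2 (Separation laws).** *Under the hypotheses of Theorem 1, suppose also that $k\le R^{1/3}$, so that $L=\Theta(k\log R)$. Then*

$$b_{\rm det}=\Theta(mL\log2m),\qquad b_{\rm open}=\Theta(mL\log2m),$$

$$b_{\rm sep}=\Theta\bigl(mL\log\min\{2m,L\}\bigr).$$

For example, fix $d$ and $\rho$ and take $m=\lfloor\sqrt R\rfloor$. The three rows of Table 1 then require $\Theta(\log R)$, $\Theta(\log R\log\log R)$ and $\Theta(\log^2R)$ bits per resource.

**Why separation costs a logarithm.** The lower bound enlarges the opening example. A plan has $2r$ groups of positions, and each resource prices $r$ of them. If rounding excludes the plan for every choice of $r$ groups, more than half of the groups must be damaged. Preventing this takes $\Omega(rL)$ bits per resource, and $m$ resources allow $r=\Theta(\log m)$.

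**Why the penalty can saturate.** The first activation reveals every hidden liability through the spending report. With feedback, the actor therefore needs only to know that a plan can probably be repaired. Detailed messages from a random sample of resources provide that assurance.

The task can still offer $2^{\Theta(L)}$ variants of one plan, and the best-looking variant may exploit the unsampled resources. We encode parity tests in these variants. This defeats every short separate code on blocks of up to $\Theta(L)$ resources and produces the factor $\log L$. Appendix E proves both lower bounds.

## 6 ACHIEVABILITY

Appendix A reduces feasibility of an activated set $S$ to $W(S)\le x$, where $W$ is a public load vector and $x$ is a hidden capacity vector. We may assume $x\ge0$.

### 6.1 A COMMITTEE OF FEASIBLE PLANS

**Theorem 3 (Committee code).** *For all integers $m,k\ge1$, a deterministic joint message of $O(mk\log(1+R/k))$ bits determines a vector $0\le\hat x\le x$ with the following property. Every feasible $S$ has pairwise disjoint subsets $D_1,\dots,D_k$ such that $W(S\setminus D_t)\le\hat x$ for every $t$.*

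**Proof mechanism.** Feasible plans are candidates, and a plan's weight is its size. Each resource prefers plans that load it more heavily, because they certify more of its capacity. In a stable committee of total weight $32mk$, any plan that improves the certificates of $t$ resources must have more than $kt$ positions.

One short numerical correction per resource handles positions with small prices. After this correction, any $t$ violated resources have at least $kt$ repair positions between them. Hall's theorem then gives each resource $k$ repair positions of its own (Appendix B).

### 6.2 SEPARATE THRESHOLDS AND RANDOM AUDITS

**Theorem 4 (Separate codes).** *Let $R\ge8$ and $m\le R$. Separate encoders attain regret $\rho$ with either of the following total lengths:*

1. *$O(mk\log R\cdot\log2m)$ bits, deterministically and without feedback;*
2. *$O(mk\log R\cdot\log(k\log R))$ bits, using shared randomness and one spending report.*

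**Proof mechanism.** In the first code, a violated resource always has $\Omega(k\log2m)$ repair positions, so a random deletion is likely to contain one.

In the second code, only an audited sample sends that much detail. The chosen plan depends on the sample, and there are too many plans for a union bound. We instead count short sketches that underestimate a plan's loads. These show that the unaudited violations have total repair cost polynomial in $k$ and $\log R$. That polynomial replaces $m$ inside the logarithm (Appendix C).

## 7 DISCUSSION

**Designing the interface.** Collecting the liabilities before compressing them saves an unbounded factor in the worst case. When they cannot be collected, random audits improve the order only if the actor can revise its plan after seeing the true spending.

**Scope and open directions.** The constants are large, and we give no efficient algorithm for finding the committee. The hard instances use fine price resolution and some zero prices. The lower bounds need some limit on $m$, since $2^R$ bits list all feasible sets. Theorem 2 leaves open the range $k>R^{1/3}$, as well as the randomized order when individual lengths cannot depend on the shared coins. We make no claim about deployed systems.

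## 8 CONCLUSION

Memory prepared before the task adds across resources when one encoder sees them all. Separate encoding costs a further logarithm in the number of resources. Randomness and feedback together cap that factor at the logarithm of the one-resource memory.

## REPRODUCIBILITY AND AI USE STATEMENT

The appendices prove every stated result, using the quoted committee theorem, the cited accounting identities and standard textbook results. There are no experiments. An AI system wrote this paper, and the proofs have not been machine checked.

## GUIDE TO THE APPENDICES

Appendices A–C prove Theorems 3 and 4, which supply all the upper bounds. Appendix D completes Theorem 1 and Corollary 4.1. Appendix E completes Theorem 2. For any weights on positions, the weight of a set means their sum.

## A ACCOUNTING AND DELETION

Appendix A of Anonymous (2027) establishes three facts about (1). Cost is nondecreasing in each depth. It is nondecreasing when an action is appended. A history followed by a word $w$ costs $g_j(\max w)+F_j(w)$, where $F_j$ is the cost of $w$ alone.

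The cheapest word activating $S\subseteq[R]$ therefore has depth one elsewhere. Define

$$W_j(S)=\sum_{i\le\max S}(2\ell_{ji}-Q_{ji})+Q_j(S),\qquad W_j(\varnothing)=0,$$

and $x_j=B_j-g_j(3)-F_j(1,\dots,1)$. By (1), a nonempty $S$ is feasible exactly when $W(S)\le x$. The empty set is always feasible. If some $x_j<0$, it is the only feasible set, and one flag bit per encoder reports this. We henceforth assume $x\ge0$.

For $D\subseteq S$,

$$W_j(S\setminus D)\le W_j(S)-Q_j(D),\quad\text{with equality if }\max S\notin D.\tag{2}$$

Given a task $f$ and a set $S$, choose a PH-$d$ component attaining $f(S)$. Put $\deg_i=\sum_{E:\,i\in E\subseteq S}c_E$. A destroyed term contains a deleted position, and each term has at most $d$ positions. Hence

$$f(S\setminus D)\ge f(S)-\sum_{i\in D}\deg_i,\qquad\sum_{i\in S}\deg_i\le d\,f(S).\tag{3}$$

## B THE COMMITTEE CODE

We use the following result.

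**Committee theorem (Jiang, Munagala and Wang, 2020, Theorem 1).** *Take finitely many candidates with positive weights. Each of $m$ voters has a complete weak order on sets of candidates and weakly prefers supersets. For every $K>0$, there is a set $\mathcal C$ of weight at most $K$ such that every set of weight $K'>0$ is strictly preferred to $\mathcal C$ by fewer than $32mK'/K$ voters.*

### B.1 THE MESSAGE

The candidates are the nonempty feasible sets $H$, with weight $|H|$. Voter $j$ scores a committee by the largest $W_j(H)$ among its members, with score zero for the empty committee. Apply the theorem with $K=32mk$, and let $y_j\le x_j$ be the resulting scores. Comparison with one-member committees gives

$$|\{j:W_j(H)>y_j\}|<|H|/k\quad\text{for every nonempty feasible }H.\tag{4}$$

Keep one best member per voter, which leaves $y$ unchanged. Send the distinct retained members as rows of an $m\times R$ binary matrix, padded with zero rows. It has at most $32mk$ ones. There are at most $(eR/(32k))^{32mk}$ such matrices if $32k\le R$, and at most $2^{mR}$ otherwise. In both cases $O(mL)$ bits suffice.

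For each $j$, also send a pair $(i,t)$ attaining

$$\hat x_j=\max\{y_j+tQ_{ji}:\ i\in[R],\ t\in\{0,\dots,R-1\},\ y_j+tQ_{ji}\le x_j\}.$$

These pairs take $O(mL)$ bits because $L\ge\log(1+R)$.

### B.2 DISJOINT REPAIRS

*Proof of Theorem 3.* The empty set needs no repair, so fix a nonempty feasible $S$. Call $j$ *violated* if $e_j=W_j(S)-\hat x_j>0$. For such $j$, put

$$N_j=\{i\in S:Q_{ji}\ge e_j\}.$$

By (2), deleting any member of $N_j$ repairs resource $j$.

We claim that $W_j(H)>y_j$ whenever $N_j\cup\{\max S\}\subseteq H\subseteq S$. Suppose otherwise. Then

$$0<e_j\le W_j(S)-y_j\le W_j(S)-W_j(H)=Q_j(S\setminus H).$$

Let $q$ be the largest $Q_{ji}$ on $S\setminus H$. The display gives $q>0$, and $N_j\subseteq H$ gives $q<e_j$. The integer $t=\lfloor(W_j(S)-y_j)/q\rfloor$ lies between $0$ and $R-1$ and satisfies

$$W_j(S)-q<y_j+tq\le W_j(S)\le x_j.$$

Thus $\hat x_j>W_j(S)-q$, so $e_j<q$. This contradiction proves the claim.

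Now let $J$ be a nonempty set of violated resources, and put $H=\{\max S\}\cup\bigcup_{j\in J}N_j$. This subset of $S$ is feasible. The claim and (4) give $|H|>k|J|$, and therefore

$$\Bigl|\bigcup_{j\in J}N_j\Bigr|\ge k|J|.$$

Apply Hall's theorem to $k$ copies of each violated resource. We obtain positions $i_{j,t}\in N_j$, for $t\in[k]$, that are all distinct. The sets $D_t=\{i_{j,t}:j\text{ violated}\}$ are disjoint, and each repairs every resource. ∎

The actor maximizes $f$ subject to $W\le\hat x$, which is safe. Applying (3) to a true optimum shows that some $D_t$ loses at most $d/k\le\rho$. This proves the upper bound of Theorem 1.

## C THE SEPARATE CODES

Write $S^\circ=S\setminus\{\min S\}$. All repairs in this appendix retain the first activation.

### C.1 THRESHOLD CELLS

The *level-$s$ thresholds* of resource $j$ are the numbers

$$W_j(H)+tQ_{ji},\qquad|H|\le s+1,\quad i\in[R],\quad t\in\{0,\dots,R-1\}.$$

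They include zero and number at most $(R+1)^{s+3}$. A *level-$s$ message* names the cell $[l_j,u_j)$ between consecutive thresholds that contains $x_j$, allowing $u_j=\infty$. It has $O(s\log R)$ bits.

**Lemma C.1.** *If $l_j<W_j(S)<u_j$, then $N_j=\{i\in S^\circ:Q_{ji}\ge W_j(S)-l_j\}$ has at least $s$ members.*

*Proof.* Otherwise $H=N_j\cup\{\min S,\max S\}$ has at most $s+1$ members. Let $q<W_j(S)-l_j$ be the largest $Q_{ji}$ on $S\setminus H$, or zero if that set is empty. By (2), $0\le W_j(S)-W_j(H)\le(R-1)q$. Some threshold $W_j(H)+tq$ therefore lies in $[W_j(S)-q,W_j(S)]\subset(l_j,u_j)$, which is impossible. ∎

**Lemma C.2.** *Let $0<\epsilon<1$ and $s\ge(1+\ln m)/\epsilon$. Suppose $S$ is nonempty and $W_j(S)<u_j$ for all $j$. There is a random $D\subseteq S^\circ$ that always satisfies $W(S\setminus D)\le l$ and contains each position with probability at most $2\epsilon$.*

*Proof.* Delete each member of $S^\circ$ independently with probability $\epsilon$. For every $j$ with $W_j(S)>l_j$ whose set $N_j$ was missed, also delete a uniform member of $N_j$. This repairs all resources by (2). Each position is deleted with probability at most $\epsilon+me^{-\epsilon s}/s\le2\epsilon$. ∎

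*Proof of Theorem 4(1).* Take $\epsilon=1/(2k)$ and $s=\lceil(1+\ln m)/\epsilon\rceil$. The actor optimizes subject to $W\le l$. Every feasible set has $W_j\le x_j<u_j$, so Lemma C.2 and (3) bound the regret by $2\epsilon d\le\rho$. ∎

### C.2 WHAT A RANDOM AUDIT GUARANTEES

Set

$$\epsilon=\frac1{24k},\quad\eta=\frac1{1+\ln m},\quad h=\Bigl\lceil\frac{15\ln R}{\epsilon}\Bigr\rceil,\quad\Gamma=\frac{42\ln R}{\eta},\quad\Lambda=4h\Gamma(1+\ln m).$$

For a sum $Z$ of independent variables in $[0,1]$, Bernstein's inequality gives

$$\Pr\bigl(|Z-\mathbb EZ|>\epsilon\,\mathbb EZ+h\bigr)\le2e^{-\epsilon h/3}\le2R^{-5}.\tag{5}$$

**Lemma C.3.** *Fix $u\in(0,\infty]^m$, and let $\mathcal A$ be a uniformly random set of $\lceil\eta m\rceil$ resources. With probability at least $1-\epsilon$, the following holds for all nonempty $S$ and all $\mu:S^\circ\to\{1/R,2/R,\dots,1\}$ with $\mu(S^\circ)\le2$.*

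*If $W_j(S)<u_j$ for $j\in\mathcal A$, and $W_j(\{\min S\})<u_j$ for all $j$, then there are $D_0,\dots,D_m\subseteq S^\circ$ with*

$$\mu(D_0)\le16\epsilon,\qquad\sum_{j=1}^m\mu(D_j)\le\Lambda,\qquad W_j\bigl(S\setminus(D_0\cup D_j)\bigr)<u_j\ \text{ for all }j.$$

*Proof.* **Step 1: the good event.** Call an integer $n$ a *scale* if $h\Gamma\le n\le m$. A *sketch* at scale $n$ consists of sets $H,\Sigma\subseteq[R]$ with $|H|+|\Sigma|\le7n/\Gamma$, and a label $\mu_i\in\{1/R,\dots,1\}$ for each $i\in\Sigma$. Writing $\pi_i=n\mu_i/\Gamma$, the sketch defines load estimates

$$E_j=W_j(H)+\frac1{1+\epsilon}\int_0^\infty\bigl(|\{i\in\Sigma:Q_{ji}>\lambda\pi_i\}|-h\bigr)_+\,d\lambda.$$

There are at most $(R^2+R+1)^{7n/\Gamma}\le e^{\eta n/2}$ sketches at scale $n$. The audit misses a fixed set of at least $n$ resources with probability at most $e^{-\eta n}$. Except with probability $mR^{-21h}\le\epsilon$, we therefore have:

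> (G) For every sketch at every scale $n$, if $E_j<u_j$ for all $j\in\mathcal A$, then fewer than $n$ resources have $E_j\ge u_j$.

Assume (G), and fix $S$ and $\mu$ as in the statement.

**Step 2: choosing $D_0$ and the sketches.** At scale $n$, put $\pi_i=n\mu_i/\Gamma$ on $S^\circ$, and define

$$H=\{\min S,\max S\}\cup\{i\in S^\circ:\pi_i\ge1\},\qquad A=S\setminus H,$$

$$A_{j\lambda}=\{i\in A:Q_{ji}>\lambda\pi_i\}.$$

For every $A'\subseteq A$,

$$Q_j(A')=\int_0^\infty\pi(A'\cap A_{j\lambda})\,d\lambda.\tag{6}$$

Across all scales and resources there are at most $m^2R\le R^3$ nonempty sets $A_{j\lambda}$.

Place each member of $S^\circ$ in $D_0$ independently with probability $4\epsilon$. Markov's inequality gives $\mu(D_0)\le16\epsilon$ with probability at least one half. By (5) and a union bound, some such outcome also satisfies, at every scale,

$$\pi(A_{j\lambda}\setminus D_0)\le(1-2\epsilon)\pi(A_{j\lambda})+h\quad\text{for all }j,\lambda.\tag{7}$$

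Fix this $D_0$.

At each scale, place $i\in A$ in $\Sigma$ independently with probability $\pi_i<1$. By (5), some outcome satisfies

$$\bigl||\Sigma\cap A'|-\pi(A')\bigr|\le\epsilon\pi(A')+h\tag{8}$$

for $A'=A$ and every $A'=A_{j\lambda}$. Since $\pi(S^\circ)\le2n/\Gamma$, we get

$$|H|+|\Sigma|\le4n/\Gamma+h+2\le7n/\Gamma.$$

Thus $(H,\Sigma)$, labeled by $\mu$, is a sketch. Equations (2), (6) and (8) give

$$W_j(H)+\int_0^\infty\bigl((1-2\epsilon)\pi(A_{j\lambda})-2h\bigr)_+d\lambda\ \le\ E_j\ \le\ W_j(S).\tag{9}$$

**Step 3: a cheap deletion reaches the estimate.** Fix a scale $n$ and a resource $j$. Order $A\setminus D_0$ by decreasing $Q_{ji}/\pi_i$. Let $D$ be the shortest initial segment with $\pi(D)\ge3h$, or the whole set if there is none. Then $\pi(D)\le4h$, so $\mu(D)\le4h\Gamma/n$.

Each $A_{j\lambda}\setminus D_0$ is an initial segment of the same order. Using (7),

$$\pi\bigl(A_{j\lambda}\setminus(D_0\cup D)\bigr)\le\bigl(\pi(A_{j\lambda}\setminus D_0)-3h\bigr)_+\le\bigl((1-2\epsilon)\pi(A_{j\lambda})-2h\bigr)_+.$$

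Integrating, and applying (2), (6) and (9), yields $W_j(S\setminus(D_0\cup D))\le E_j$.

**Step 4: summing the repairs.** Choose $D_j\subseteq S^\circ$ of least $\mu$-weight subject to $W_j(S\setminus(D_0\cup D_j))<u_j$. The choice $S^\circ$ is available, so $\mu(D_j)\le2$.

At scale $n$, Step 3 shows that $\mu(D_j)>4h\Gamma/n$ forces $E_j\ge u_j$. By (9), every audited resource has $E_j<u_j$. By (G), fewer than $n$ resources have $\mu(D_j)>4h\Gamma/n$. For $n<h\Gamma$ the same conclusion is trivial. The $n$-th largest weight is thus at most $4h\Gamma/n$ for every $n\in[m]$, and the sum is at most $\Lambda$. ∎

### C.3 THE AUDITED CODE

*Proof of Theorem 4(2).* Put

$$s=\lceil\epsilon^{-1}\ln(\Lambda/\epsilon)\rceil,\qquad s'=\lceil\epsilon^{-1}(1+\ln m)\rceil.$$

Let $U_j$ and $u_j$ be the upper endpoints of the cells containing $x_j$ at levels $s$ and $s'$, respectively. They do not depend on the coins. Shared coins select $\mathcal A$. Every resource sends its level-$s$ message, and each audited resource also sends its level-$s'$ message.

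Since $\Lambda=O(k\log^4R)$, we have $s=O(k\log(k\log R))$. Also $\lceil\eta m\rceil s'=O(mk)$. The total length is as claimed.

The actor selects $S$ maximizing $f$ subject to $W_j(S)<U_j$ for all $j$ and $W_j(S)<u_j$ for $j\in\mathcal A$. Every feasible set qualifies, so $f(S)$ is at least the true optimum. If $S$ is empty, the actor stays shallow.

Otherwise it stays shallow until $\min S$ and activates that position. This is safe: $W_j(\{\min S\})$ is a threshold below $U_j$, so it is at most $x_j$. The next spending report reveals every $g_j(3)$. The actor then plays the best feasible continuation.

It remains to exhibit a good continuation. With degrees from (3), set $\mu_i=\max\{1,\lceil R\deg_i/d\rceil\}/R$ on $S^\circ$. Then $\mu_i\le1$, $\mu(S^\circ)\le2$ and $\deg_i\le d\mu_i$. On the event of Lemma C.3, delete in three stages.

1. Delete $D_0$, and delete each member of $S^\circ$ independently with probability $\epsilon$.
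2. If $W_j(S)\ge u_j$, Lemma C.1 at level $s$ supplies at least $s$ positions, any of which brings the load to at most $x_j$. If the random deletion missed them all, delete $D_j$. Now every load is below $u_j$.
3. Apply Lemma C.2 at level $s'$.

The result is feasible and retains $\min S$. The expected deleted $\mu$-weight is at most

$$16\epsilon+2\epsilon+\Lambda e^{-\epsilon s}+4\epsilon\le23\epsilon.$$

By (3), some feasible continuation loses at most $23d\epsilon$. Adding the audit's failure probability bounds the expected regret by $24d\epsilon\le\rho$. ∎

Using the shorter of the two codes gives the upper bound on $b_{\rm sep}$ in Theorem 2.

## D HARD HISTORIES AND THE JOINT LOWER BOUND

### D.1 REALIZING INDEPENDENT CAPACITIES

Call positions $2,\dots,R-1$ *items*. Give them arbitrary weights $\omega_{ji}\ge0$, and let $\omega_j(S)$ be the weight of the items in $S$. Write $0.X$ for the binary fraction with digit string $X$.

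**Lemma D.1.** *For every $T\ge1$ there is an instance with one history for each $v=(0.X_1,\dots,0.X_m)$, where $X_j\in\{0,1\}^T$. All histories have the same public view, and $g_j(3)$ depends only on $v_j$. A set $S$ containing $R$ is feasible exactly when*

$$\mathbf1\{1\in S\}+\omega_j(S)\le1+v_j\quad\text{for all }j.\tag{10}$$

*Proof.* Use $\ell=Q$ and zero fees. The history has two consecutive buckets, ending in zero-price positions of depths three and two. Each bucket has a position $(j,t)$ for every $j\in[m]$ and $t\in[T]$. Its price is $2^{-t}$ in resource $j$ and zero elsewhere. The two positions $(j,t)$ have depths $(1,2)$ if $X_{jt}=1$, and $(3,1)$ otherwise.

Either pair has spent $4\cdot2^{-t}$. If the future reaches depth three, the first pair still costs $4\cdot2^{-t}$ and the second costs $5\cdot2^{-t}$. With $\bar v=1-2^{-T}$, spending is $4\bar v$ and $g_j(3)=5\bar v-v_j$.

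Give the future the prices $(1,\omega_{j2},\dots,\omega_{j,R-1},0)$, with total $\Omega_j\ge1$. Set $B_j=5\bar v+2\Omega_j+1$. When $R\in S$, the future costs $2\Omega_j+\mathbf1\{1\in S\}+\omega_j(S)$, which gives (10). The future word $(3,1,\dots,1)$ has total cost $g_j(3)+\Omega_j+2\le B_j$. Hence every first action is viable in every history. ∎

### D.2 THE FIRST ACTION AS A TEST

Put

$$\gamma=4\rho,\qquad\nu=\lfloor1/(28\rho)\rfloor\ge3,\qquad\kappa_0=\nu d-2.$$

Then $1\le\kappa_0\le k$, $\kappa_0=\Theta(k)$ and $7\gamma\nu\le1$.

For a set $I$ of at most $\nu d$ positions, split $I$ into $\lceil|I|/d\rceil$ parts of size at most $d$. Let $\psi_I$ pay $2\gamma$ for each fully activated part. This PH-$d$ function has maximum at most $2\gamma\nu$. Omitting any member of $I$ loses at least $2\gamma$.

Our tasks have the form

$$f(S)=\gamma\mathbf1\{1\in S\}+\max_y\Psi_y(S).$$

The *clauses* $\Psi_y$ are PH-$d$ functions of positions $2,\dots,R$ with a common maximum $V\le1-\gamma$. Each loses at least $2\gamma$ when $R$ is omitted. Each has a support of weight less than one in every resource.

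Call $v$ *rich* if some clause's support has weight at most $v$. Call it *poor* if every set containing $R$ and having weight at most $v$ gives every clause value at most $V-2\gamma$.

**Lemma D.2.** *A scheme with regret $\rho$ activates position 1 with probability at least $3/4$ in a rich state, and at most $1/4$ in a poor state. The optimal values are $V+\gamma$ and $V$, respectively.*

*Proof.* By (10), skipping position 1 always permits value $V$, and no more. Activating it permits $V+\gamma$ in a rich state and at most $V-\gamma$ in a poor state. The wrong choice thus loses at least $\gamma=4\rho$, whatever follows. ∎

### D.3 PROOF OF THE JOINT LOWER BOUND

Set

$$\kappa=\min\{\kappa_0,\lfloor R/4\rfloor\},\qquad a=\lfloor\log(R/(2\kappa))\rfloor\ge1,\qquad T=\kappa a.$$

If $\kappa=\kappa_0$, then $a=\Omega(\log(1+R/k))$. Otherwise $T=\Omega(R)$, while $L=O(R)$. In both cases $T=\Omega(L)$.

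Use capacities $v_j=0.1X_j$ with $X_j\in\{0,1\}^T$, applying Lemma D.1 with $T+1$ digits. Selector item $j$ has weight $1/2$ in resource $j$ and zero elsewhere. Split digits $2,\dots,T+1$ into $\kappa$ chunks of length $a$. For each chunk and each of its $2^a$ values, create an item whose weight in every resource is that value in those digit places. These $m+\kappa2^a\le3R/4\le R-2$ items fit. Unused items have weight zero.

For $j\in[m]$ and $Y\in\{0,1\}^T$, use the single clause $\psi_I$, where $I$ contains selector $j$, the $\kappa$ items spelling $Y$, and $R$. Its weight is $0.1Y$ in resource $j$ and less than $1/2$ elsewhere. The state is rich if $Y\le X_j$ and poor otherwise.

Take all $X_j$ independent and uniform. Given the first $p$ bits of $X_j$, form $Y$ by appending a one and then zeros. The state is rich exactly when $X_{j,p+1}=1$. By Lemma D.2, the message $M$ and the shared coins $Z$ predict this bit with error at most $1/4$. The chain rule and Fano's inequality give

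$$b\ge I(X;M\mid Z)=\sum_{j,p}I(X_{j,p+1};M\mid Z,X_{<j},X_{j,\le p})\ge mT\,[1-h_2(1/4)],$$

where $h_2$ is binary entropy. This completes Theorem 1. ∎

### D.4 NETS OF INTEGER HULLS

*Proof of Corollary 4.1.* Appendix B uses only nonnegativity of the loads and (2). It therefore applies with $R=n$, $Q=A$ and $W(S)=A\mathbf1_S$. Take $k=\lceil1/\epsilon\rceil$. The average of the vectors $\mathbf1_{S\setminus D_t}$ lies in $P_A(\hat x)$ and dominates $(1-1/k)\mathbf1_S$. That polytope is downward closed in the nonnegative orthant, so it contains $(1-\epsilon)\mathbf1_S$. The decoded vectors form the required net.

For the lower bound, use the item matrix of D.3 with $R=n$, $d=1$ and $\rho=\epsilon$, padded with zero columns. Take distinct states $v,v'$, labeled so that $v'_j<v_j$ for some $j$. Selector $j$ and the items spelling $X_j$ form a set $S$ that fits $v$ but not $v'$, with $|S|<1/\epsilon$.

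A common net point $\hat x\le v'$ would exclude $S$. Every $z\in P_A(\hat x)$ would then satisfy $z(S)\le|S|-1<(1-\epsilon)|S|$, a contradiction. All $2^{mT}$ states need different net points. ∎

## E LOWER BOUNDS FOR SEPARATE ENCODERS

A joint encoder can simulate separate ones. Theorem 1 therefore covers every case in which the claimed logarithmic factor is bounded. We may assume that $m$ and $R$, and hence $L$, exceed a large absolute constant.

Put $\kappa=\kappa_0$ and $a=\lfloor(\log R)/10\rfloor$. We will choose an integer $r\ge2$ such that $q=4^r$ satisfies

$$2q^2\le m,\qquad q\le2^a.\tag{11}$$

Set $T=r\kappa a=\Theta(rL)$ and $m'=\lfloor m/(2q^2)\rfloor$. In each interface we derive a contradiction from

$$b\le m'q^2T/1000.\tag{12}$$

Since $m'q^2\ge m/4$, this proves $b=\Omega(mrL)$.

### E.1 THE CONSTRUCTION

**Stations.** Form $m'$ blocks, each containing $q^2$ pairs of resources. Call a pair a *station*. Leftover resources have zero item weights and fixed capacities. Item weights are identical across blocks.

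One block will be *active*. Each of its stations holds a string $X\in\{0,1\}^T$ and has capacities $0.X$ and $0.\bar X$, where $\bar X$ is the bitwise complement. All capacities in the other blocks equal $1-2^{-T}$. Lemma D.1 realizes these states.

An item *writes* bit $y$ at index $t$ of a station by contributing weights $y2^{-t}$ and $(1-y)2^{-t}$ to its two resources. Suppose some items together write a string $Y$, starting at index one and using each index once. They fit the station exactly when $Y$ is a prefix of $X$. Indeed, a prefix fits both capacities, whereas the first disagreement overloads one of them.

**Lines and roles.** Index the stations of a block by $(\xi,\zeta)\in\mathbb F_q^2$. For each slope $\theta\in\mathbb F_q$, the $q$ lines $\zeta=\theta\xi+\phi$ partition them. Assign each intercept $\phi$ an $r$-element subset of $[2r]$, called its *role*. Every such subset can be made to occur, because $\binom{2r}r\le q$. Fix an injection $\xi\mapsto\tilde\xi$ from $\mathbb F_q$ into $\mathbb F_{2^a}$, and identify the latter with $\{0,1\}^a$.

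**Prefix items.** Divide $[T]$ into $r\kappa$ consecutive chunks of length $a$. Create an item $(\theta,p,g,t,\alpha,\beta)$ for every

$$\theta\in\mathbb F_q,\quad0\le p\le T,\quad g\in[2r],\quad t\in[\kappa],\quad\alpha,\beta\in\mathbb F_{2^a}.$$

At station $(\xi,\zeta)$, consider the role of $\zeta-\theta\xi$. If $g$ is its $i$-th smallest member, the item writes $\alpha+\beta\tilde\xi$ in chunk $(i-1)\kappa+t$, omitting indices beyond $p$. If $g$ is absent from the role, it writes nothing there.

Given $\theta$ and $p$, a *labeling* selects one pair $(\alpha,\beta)$ for each $(g,t)$. Let $I_g$ be the $\kappa$ selected items with group index $g$. Together, $I_1,\dots,I_{2r}$ write a string $Y_s\in\{0,1\}^p$ at each station $s$. Only the groups in its role contribute.

**Probe items.** These are used only in E.4, where $q^2\le\kappa a$. Split the stations into at most $\kappa$ batches of size at most $a$. For each $p<T$, each batch and each assignment of bits to that batch, create an item writing those bits at index $p+1$. Any $y\in\{0,1\}^{q^2}$ is then written by a set $P_y$ containing one probe per batch.

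The total number of items is at most

$$q(T+1)\,2r\kappa\,4^a+T\kappa2^a\le5\cdot8^a\kappa^2a^3\le5R^{29/30}\log^3R\le R-2.$$

**Clauses.** For $P=\varnothing$ or $P=P_y$, use

$$\Psi_P=\psi_{P\cup\{R\}}+\frac1r\sum_{g=1}^{2r}\psi_{I_g}.$$

Its maximum is at most $6\gamma\nu\le1-\gamma$ and is the same for all $y$. Its support writes each index at most once. Its weight is therefore at most $1-2^{-T}$ in each resource, so it fits every inactive block.

**Lemma E.1.** *A state is rich if some clause writes a prefix of $X_s$ at every active station. It is poor if every clause fails to do so at some station on each line of slope $\theta$.*

*Proof.* The first assertion is the prefix test. For the second, fix a clause and a set of weight at most $v$. If the set omits a member of $P\cup\{R\}$, it loses $2\gamma$. Otherwise it must leave some group of every role incomplete, or a failing station would be overloaded. A subset of $[2r]$ meeting every $r$-element subset has at least $r+1$ members. The loss is thus at least $(r+1)2\gamma/r\ge2\gamma$. ∎

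### E.2 INFORMATIVE STATIONS RARELY FILL A LINE

**Lemma E.2.** *Fix $p$ and a set $\mathcal B$ of pairs (station, $p$-bit string) of density $u$. Choose the slope and labeling uniformly. With probability at least $1-16u$, every line of that slope has at most $q/2$ stations with $(s,Y_s)\in\mathcal B$.*

*Proof.* We may assume $u\le1/4$. Choose an intercept $\phi$ uniformly as well. For $\xi\ne\xi'$, the heights $\theta\xi+\phi$ and $\theta\xi'+\phi$ are independent and uniform.

Given the line, its stations share a role. In each chunk, the values $\alpha+\beta\tilde\xi$ and $\alpha+\beta\tilde\xi'$ are independent and uniform. Different chunks use independent labels. The two strings are thus independent and uniform, whichever line was chosen.

The $q$ membership indicators are consequently pairwise independent. Their sum has mean $qu$ and variance at most $qu$. By Chebyshev's inequality, it exceeds $q/2$ with probability at most $16u/q$. Summing over the $q$ intercepts proves the lemma. ∎

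### E.3 DETERMINISTIC ENCODERS, OR NO FEEDBACK

Choose the largest $r$ satisfying (11). Since $m\le R$, we have $r=\Theta(\log m)$. Take $p=T$ and the single clause $\Psi_\varnothing$. Choose the active block, slope and labeling uniformly, and set $X_s=Y_s$. This state is rich.

Fix all coins, and let $b_s$ be the combined length of the two messages of station $s$. Call $(s,X)$ *exposed* if no other string produces the same two messages. The exposed fraction at $s$ is at most

$$\min\{1,2^{b_s-T}\}\le2b_s/T+2^{-T/2}.$$

By (12), the exposed density, averaged over blocks, is at most $1/500+2^{-T/2}\le1/100$. By Lemma E.2, with probability at least $0.84$ every line of the chosen slope contains an unexposed station.

On that event, change one such station per line to a different string with the same messages. By Lemma E.1, the new state is poor.

If the encoders are deterministic, the actor's first action has the same distribution in these two states. This contradicts Lemma D.2.

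Without feedback, the whole word is determined by the messages, task and coins. Only finitely many states and tasks are used, so almost every coin outcome is safe for all of them. On the event above, the word played in the rich state must also be feasible in the poor state. Its value is at most $V$. The average regret is therefore at least $0.84\gamma>\rho$, again a contradiction.

Hence $b_{\rm det}$ and $b_{\rm open}$ are both $\Omega(mL\log2m)$.

### E.4 RANDOMIZED ENCODERS WITH FEEDBACK

Now choose the largest $r$ satisfying (11) and $q^2\le\kappa a$. Since $\kappa a=\Theta(L)$, we have $r=\Theta(\log\min\{m,L\})$.

**The distribution.** Choose the active block, $p\in\{0,\dots,T-1\}$, the slope and the labeling independently and uniformly. The task contains the clause $\Psi_{P_y}$ for every $y$ with even parity on each line of that slope.

Draw a fair bit $\sigma$. Draw $z\in\{0,1\}^{q^2}$ uniformly subject to having parity $\sigma$ on each of these lines. Let $X_s$ consist of $Y_s$, then $z_s$, then independent uniform bits.

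If $\sigma=0$, the clause $y=z$ makes the state rich. If $\sigma=1$, every clause disagrees with $z$ on each line, so the state is poor. By Lemma D.2, the first action predicts $\sigma$ with error at most $1/4$.

**What one station reveals.** Fix all coins. For a station $s$ and a prefix $Y$, let $\mathsf P^0_{s,Y}$ and $\mathsf P^1_{s,Y}$ be its message distributions when the next bit is zero or one and the rest is uniform. Let $\delta_{s,Y}$ be their total variation distance.

For a uniform string, Pinsker's inequality shows that the message carries at least $\delta_{s,Y}^2/2$ bits about the next bit, conditional on prefix $Y$. The chain rule then gives

$$\sum_{p=0}^{T-1}\ \Pr_{Y\in\{0,1\}^p}\bigl(\delta_{s,Y}>1/2\bigr)\le8b_s.$$

By (12), the pairs with $\delta_{s,Y}>1/2$ have density at most $0.008$, averaged over the block and $p$. By Lemma E.2, except with probability $0.128$, every line of the chosen slope has at least $q/2$ stations with $\delta_{s,Y_s}\le1/2$.

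**What all stations reveal.** Condition also on the block, $p$, slope and labeling. This fixes the task and all messages outside the active block. On one line, the message distribution under even parity minus that under odd parity equals

$$2^{1-q}\bigotimes_{s\text{ on the line}}\bigl(\mathsf P^0_{s,Y_s}-\mathsf P^1_{s,Y_s}\bigr),$$

as expanding the product shows. Their total variation distance is therefore $\prod_s\delta_{s,Y_s}$. On the event above it is at most $2^{-q/2}$.

Given $\sigma$, the $q$ lines are independent. Since $q\ge16$, the expected distance between the complete message distributions for $\sigma=0$ and $\sigma=1$ is at most

$$0.128+q2^{-q/2}<0.2.$$

Every prediction of $\sigma$ made before feedback thus has error greater than $0.4$. This holds for each coin outcome and contradicts the bound $1/4$.

Hence $b_{\rm sep}=\Omega(mL\log\min\{2m,L\})$, which completes Theorem 2. ∎
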